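# Beyond Sketching in a Secure Enclave: The Power of Untrusted Memory That Learns Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A secure enclave is a small trusted memory inside a large untrusted machine. Systems such as `SkSES` analyze genomic data in this setting by keeping only a sketch, small enough to fit in the enclave. If the untrusted host must learn nothing about the data, even with unlimited computing power, this design looks unavoidable: whatever the host stores must be statistically independent of the input. We show that such memory can nevertheless replace almost all of the trusted memory, and we determine the largest possible saving for one-pass enclave algorithms.

**Results:** For every $\log n\le s\le n/10^4$ we give an explicit total Boolean function on $n$-bit streams that an enclave with $O(s)$ bits computes in one pass, while the view of the host has exactly the same distribution on every input. Without the host, every $p$-pass algorithm for this function needs $\Omega(\sqrt{ns}/p)$ bits. For $s=\log n$ the gap is exponential. It is also optimal for every $s$ in this range: a one-pass, $s$-bit enclave algorithm that hides its input from the host can always be simulated without the host in $O(\sqrt{ns})$ bits, if running time is ignored. Parity learning shows the same gap, with secrecy restricted to consistent samples that arrive in full-rank batches. In contrast, we prove that the host gives essentially no advantage over sketching for functions of a sum of sufficiently many vectors modulo a prime (in one pass, with perfect secrecy), or for a basic SNP detection problem.

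## 1 Introduction

Genomic data sets have outgrown the memory in which they can be processed safely. Trusted hardware such as Intel's SGX protects a computation from the machine that runs it, but only within a small enclave. Kockan et al. [1] addressed this limit with streaming and sketching algorithms [2, 3]. Their system, `SkSES`, finds significant SNPs in a case/control cohort by maintaining a sketch of the allele counts inside the enclave. The much larger memory of the host plays no part in this data structure. Their work raises a basic question: is a sketch that fits in the enclave the best one can do?

Under computational assumptions it is not. The enclave can encrypt its pages, store them outside, and hide its accesses with an oblivious RAM [4], at a cost in time. Genomes, however, stay sensitive for generations, which is a reason to ask what is possible when the host's memory must reveal nothing unconditionally. Shannon's theorem [5] suggests that nothing is gained, since an enclave with $s$ secret bits cannot privately store and recover more than $s$ bits of data. Memory that is independent of the input appears to be no more than a supply of random bits, and sketching algorithms are usually given those for free.

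Several earlier models give a weak device outside help. Instance hiding [6] and randomized encodings [7] are the closest in spirit. They show that a helper can do useful work on a randomized input, but the resources they save are mainly time, depth or algebraic degree. Streaming interactive proofs [8] save memory, but the helper sees the data. Pan-private algorithms [9] expose a state that hides each individual, yet still depends on the data as a whole. In catalytic streaming [10, 11] the extra memory must be restored rather than kept uninformative, and it is of no use in one pass. We know of no earlier result on how much trusted memory can be saved by a host that learns nothing.

In this paper we answer this question, up to a constant factor, for one-pass enclave algorithms. On streams of $n$ bits, an $s$-bit enclave with such a host can do work that otherwise takes $\Theta(\sqrt{ns})$ bits, and never more (Theorems 6 and 7). In our example the host only stores uniformly random points and hands them back. Its secrecy is perfect on all inputs, even against a dishonest host. Thus the memory that a computation needs can be exponentially larger than the memory that it needs to keep secret.

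The separating function is algebraic and is not a genomic statistic. We also show that the host circumvents the memory lower bound of Raz [12] for parity learning, with secrecy on a restricted set of inputs (Theorem 8). For two classes of problems on pooled counts, we prove instead that sketching inside the enclave is essentially optimal (Theorems 9 and 10).

## 2 Methods

### 2.1 Overview of the Enclave Model

The input is a string $x\in\{0,1\}^n$, read from left to right, one bit per step, in each of $p$ passes. Logarithms are to base 2.

A *streaming algorithm with $S$ bits* is a probability distribution over deterministic programs that have at most $2^S$ states at each step. The output is determined by the last state. Randomness, the step counter and running time are free. Every sketch that is maintained in $S$ bits over sequential passes is of this form.

**Definition 1. Enclave algorithms.** An *enclave algorithm with $s$ bits* has two parties. The enclave keeps an $s$-bit state and may toss fresh private coins. The host has its own coins and unlimited memory and time. In each step the enclave receives the next input bit, may exchange a bounded amount of information with the host, and updates its state. The output is determined by the enclave's last state.

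The *view* of the host consists of its coins and all messages, together with the steps at which they occur. The algorithm is *$\delta$-secret* on a set of inputs if, on each of them, the view is within statistical distance $\delta$ of one fixed distribution. It is *perfectly secret* if $\delta=0$.

Unless stated otherwise, secrecy refers to the whole domain of the function being computed. We assume that the input reaches the enclave, and the output reaches the user, over secure channels.

### 2.2 A Batch of Polynomial Identities

Let $q$ be a power of two. Let $R_e$ be the space of *forms* (homogeneous polynomials) of degree $e$ in two variables over $\mathbb F_q$. A form in $R_e$ is given by its $e+1$ coefficients, and we put $R_{-1}=\{0\}$.

Let $T=(R_d)^{30}$. For $y,z\in T$ write $\langle y,z\rangle=\sum_{i=1}^{30}y_iz_i\in R_{2d}$. For a $2\times2$ matrix $g$ over $\mathbb F_q$, let $a\circ g$ denote the change of variables $(a\circ g)(r)=a(gr)$, applied to each component of a tuple.

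**Definition 2. The function $\mathrm{ID}_{d,q}$.**
Input: A stream $V_1,\dots,V_d,W_1,\dots,W_d$. Here $V_j=(a_j,g_j,u_j,b_j)$ and $W_j=(y_j,z_j)$, listed in this order, where $a_j,u_j,y_j,z_j\in T$, $g_j\in\mathbb F_q^{2\times2}$ and $b_j\in R_{2d}$.
Output: 1 if, for every $j$, the matrix $g_j$ is invertible and
$$\langle a_j\circ g_j,\,u_j\rangle+b_j=\langle y_j,z_j\rangle, \tag{1}$$
and 0 otherwise.

Every bit string of the right length is a legal input. This length is at most $250d^2\log q$.

### 2.3 Fingerprinting at Points Kept by the Host

The usual way to test (1) is to evaluate both sides at a random point $r$ fixed in advance. This would require $a_j(g_jr)$, but $g_j$ arrives only after $a_j$ has gone by. One can instead evaluate $a_j$ at a random point $r'_j$ and then use the point $r_j=g_j^{-1}r'_j$ for the test. Now $r_j$ must be remembered until $W_j$ arrives, and there are $d$ such points. They cannot be chosen in advance, yet they are uniformly random, so the host may keep them.

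The enclave draws a secret uniform $\xi\in\mathbb F_q$, sets $A=B=0$, and proceeds as follows.

1. On $V_j$, draw a fresh uniform $r'_j\in\mathbb F_q^2$ and evaluate $a_j(r'_j)$ as the coefficients arrive.
2. Read $g_j$. If it is singular, set a secret flag and replace it by the identity matrix. Send $r_j=g_j^{-1}r_j'$ to the host.
3. Evaluate $u_j$ and $b_j$ at $r_j$, and set $A\leftarrow\xi A+\langle a_j(r'_j),u_j(r_j)\rangle+b_j(r_j)$.
4. On $W_j$, receive $r_j$ from the host and set $B\leftarrow\xi B+\langle y_j(r_j),z_j(r_j)\rangle$.

To detect tampering, as in offline memory checking [13], the enclave also treats the $2d$ coordinates it sent as the coefficients of a polynomial and evaluates it at $\xi$. It does the same for the coordinates it received. It accepts if these two values agree, $A=B$, and the flag is not set.

**Lemma 1.** *This algorithm makes one pass, uses $O(\log q+\log d)$ enclave bits, and performs $O(1)$ field operations per input field element. The host stores $2d\log q$ bits. With an honest host, every 1-input is accepted. With any host, the algorithm is perfectly secret on all inputs and accepts each 0-input with probability at most $4d/q$.*

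All proofs are given in the appendix.

### 2.4 A Lower Bound for Algorithms Without a Host

We must show that no other use of memory avoids storing these points. The difficulty is that one identity is easy to test, so its communication complexity gives no useful bound. We show instead that every test must carry $\Omega(\log q)$ bits of information about $(g_j,u_j)$ across the middle of the stream, for most $j$. The information is then added up over $j$, in the manner of [14].

For a nonzero form $w$ and $a,a'\in T$, write $a\equiv a'\pmod w$ if $w$ divides every component of $a-a'$. If $\deg w=e\le d+1$, there are $q^{30e}$ classes, all of the same size. If $\deg w\ge d+1$, the classes are single points.

**Definition 3. Spread sets.** A nonempty set $\mathcal A\subseteq T$ is *spread*, with *anchor* $h$, if $h$ is a nonzero form of degree at most $(d+1)/9$ and the following holds. For every nonzero form $w$ of degree $e\le d+1$, each class modulo $w$ contains at most a fraction
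$$q^{-24(e-\deg\gcd(w,h))}$$
of $\mathcal A$.

Informally, the roots of the anchor are the points at which an algorithm has chosen to evaluate its input. The next lemma adapts the density-restoring partition of [15, 16], with divisors in place of sets of coordinates.

**Lemma 2.** *Every subset of $T$ can be partitioned into spread sets and a remainder of size at most $q^{-(d+1)/3}|T|$.*

The main step is to show that a random change of variables moves the anchor of $a$ away from those of $y$ and $z$. When it does, no value of $b$ satisfies (1) with much more than the uniform probability.

**Lemma 3.** *Let $a,y,z$ be independent and uniform on three spread sets. For all but a fraction $5d^2/q$ of the pairs $(g,u)\in GL_2(\mathbb F_q)\times T$,*
$$\Pr\big[\langle a\circ g,u\rangle+b=\langle y,z\rangle\big]\le 2q^{-(2d+1)}\qquad\text{for every }b\in R_{2d}.$$

**Theorem 4.** *Let $q\ge\max(2^{10},25d^4)$. Every $p$-pass streaming algorithm with $S$ bits that computes $\mathrm{ID}_{d,q}$ with error at most $1/3$ has $pS=\Omega(d\log q)$.*

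### 2.5 Removing the Host

To limit the power of the host, we turn enclave algorithms into communication protocols. The view may be very long. Its distribution is known in advance, however, so players with shared randomness can agree on it cheaply. We use one-shot channel simulation [17], in the form given by Li and El Gamal [18].

**Lemma 5.** *Consider a $\delta$-secret enclave algorithm with $s\ge1$ bits and error at most $\varepsilon$. Divide its steps into $k$ consecutive blocks, and give the input bits read in block $j$ to player $j$. For every $\eta>0$ there is a public-coin protocol for the same function, with error at most $\varepsilon+2\delta+\eta$, in which the players write in turn on a blackboard a total of at most $9ks/\eta$ bits. The output is determined by the board and the public coins.*

## 3 Results

### 3.1 How Much Trusted Memory the Host Can Save

**Theorem 6.** *For all $n,s$ with $\log n\le s\le n/10^4$, there is an explicit function $f:\{0,1\}^n\to\{0,1\}$ with the following properties.*

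*(i) A one-pass, polynomial-time enclave algorithm with $O(s)$ bits computes $f$ with one-sided error at most $2^{-s}$. It is perfectly secret on all inputs, and its host stores $O(\sqrt{ns})$ bits. A dishonest host also learns nothing, and causes false acceptance with probability at most $2^{-s}$.*

*(ii) For every $p$, each $p$-pass streaming algorithm for $f$ with error at most $1/3$ needs $\Omega(\sqrt{ns}/p)$ bits.*

Taking $s=\lceil\log n\rceil$, one pass with a logarithmic enclave and a host that learns nothing achieves what no sketch of $n^{0.24}$ bits achieves in $n^{0.24}$ passes. The enclave and the host together use the optimal amount of one-pass memory, up to a constant factor. All but $O(s)$ bits of it can be made public.

No function has a larger gap.

**Theorem 7.** *Let $1\le s\le n$. Suppose a total or partial function on $n$-bit streams has a $p$-pass, $\frac1{10}$-secret enclave algorithm with $s$ bits and error at most $\frac1{10}$. Then it has a $p$-pass streaming algorithm with $O(\sqrt{pns})$ bits and error at most $1/3$.*

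This simulation need not be time efficient. By Theorem 6 its memory bound is tight for $p=1$.

### 3.2 Parity Learning

The gap also appears in a standard problem. In parity learning, a hidden $\theta\in\mathbb F_2^d$ must be recovered from samples $(a,\langle a,\theta\rangle)$ with $a$ uniform. Raz [12] proved that a one-pass algorithm with $d^2/25$ bits needs $2^{\Omega(d)}$ samples to succeed with constant probability.

Divide a stream of $4d^2$ samples into $2d$ consecutive batches of size $2d$. Call the stream *regular* if its labels agree with some $\theta$ and the vectors of every batch span $\mathbb F_2^d$. For every $\theta$, random samples form a regular stream with probability at least $1-2d\,2^{-d}$.

**Theorem 8.** *There is a one-pass, polynomial-time enclave algorithm with $O(d)$ bits that is perfectly secret on the set of regular streams and, on each of them, outputs $\theta$ with probability at least $1-2^{-d}$.*

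Here $n=\Theta(d^3)$ and $s=\Theta(d)$, so Raz's bound is again of order $\sqrt{ns}$. No secrecy is claimed on other streams.

### 3.3 Statistics of Pooled Counts

`SkSES` works with the vector $\mathbf F$ of differences between case and control allele counts, which is a sum over individuals. Under suitable conditions, streaming algorithms for functions of a sum can be replaced by linear sketches [19, 20]. The argument of Hosseini, Lovett and Yaroslavtsev [20] extends to algorithms that use a host.

**Theorem 9.** *There is an absolute constant $C$ with the following property. Let $q$ be prime, let $f$ be a total or partial Boolean function on $\mathbb F_q^N$, and let $s\ge1$ and $m\ge Cs$. Suppose a one-pass, perfectly secret enclave algorithm with $s$ bits computes $f(v_1+\dots+v_m)$ with error at most $1/10$, for all $v_1,\dots,v_m\in\mathbb F_q^N$ whose sum is in the domain of $f$. Then $f$ has a randomized linear sketch over $\mathbb F_q$ with $O(s)$ rows and error at most $1/3$.*

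Theorem 9 requires the algorithm to handle arbitrary vectors modulo $q$. For actual genotypes we use Lemma 5 directly. Consider $t$ cases and $t$ controls, presented one after another as vectors in $\{0,1,2\}^N$. The task is to distinguish two situations: (a) $|\mathbf F[i]|\le1$ for every SNP $i$; (b) one SNP has $\mathbf F[i]=t$ and all others have $|\mathbf F[i]|\le 1$.

**Theorem 10.** *For $2\le t\le\sqrt N$, every $p$-pass, $\frac1{10}$-secret enclave algorithm that solves this task with $s$ bits and error at most $\frac1{10}$ has $ps=\Omega(N/t^2)$.*

A count sketch [3] of width $O(N/t^2)$ solves the task in one pass with $O((N/t^2)\log^2N)$ bits. For this task and a constant number of passes, the data structure used in [1] is therefore optimal up to an $O(\log^2N)$ factor, even among algorithms that use the host.

## 4 Conclusion

Untrusted memory can be useful to a secure enclave even when everything it ever holds is independent of the data. For one-pass enclave algorithms its greatest possible value is the geometric mean of the input length and the enclave size. This value is attained by a total function, with perfect secrecy and an efficient algorithm. For the problems on pooled counts considered above, sketching inside the enclave remains essentially optimal. We do not know whether the bound $O(\sqrt{pns})$ is tight for enclave algorithms with many passes, or whether a task that arises in genomic practice benefits from the host.

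## Appendix

## A. Proofs

### Proof of Lemma 1

A form can be evaluated as its coefficients arrive by Horner's rule, keeping the current value and the current power of one variable. The enclave therefore holds $O(1)$ field elements and counters.

Fix any input. Each $r_j$ is the image of a fresh uniform point under an invertible matrix that depends only on the input. Hence $r_1,\dots,r_d$ are independent, uniform, and independent of $\xi$. They are the enclave's only messages, they are sent at fixed steps, and they do not depend on anything the host sends. This gives perfect secrecy against every host. It also shows that the points sent and returned are jointly independent of $\xi$.

If some $g_j$ is singular, the enclave rejects. Otherwise let $\Delta_j\in R_{2d}$ be the left side of (1) minus the right side. Since $a_j(r_j')=(a_j\circ g_j)(r_j)$, correct replies give
$$A-B=\sum_j\xi^{d-j}\Delta_j(r_j).$$
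This is zero on a 1-input. On a 0-input some $\Delta_j$ is nonzero, and by the Schwartz–Zippel lemma $\Delta_j(r_j)=0$ with probability at most $2d/q$.

Fix all the points sent and returned, with $\Delta_j(r_j)\ne0$. If the replies are correct, $A-B$ is a nonzero polynomial in $\xi$. If they are not, the difference of the two tamper checks is a nonzero polynomial in $\xi$. In both cases its degree is below $2d$, so the enclave accepts with probability at most $2d/q$. □

### Proof of Lemma 2

Let $\mathcal A$ be the part of the set not yet assigned, and suppose $|\mathcal A|>q^{-(d+1)/3}|T|$. It suffices to find a spread subset of $\mathcal A$, since we can remove it and repeat.

Call a nonzero form $h$ of degree at most $d+1$ *heavy* if some class modulo $h$ contains at least $q^{-27\deg h}|\mathcal A|$ elements of $\mathcal A$. The form 1 is heavy. Choose a heavy $h$ of maximum degree, and let $\mathcal P$ be the part of $\mathcal A$ in such a class. Then
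$$q^{-30\deg h}|T|\ge|\mathcal P|>q^{-27\deg h-(d+1)/3}|T|,$$
so $\deg h<(d+1)/9$.

Let $w$ have degree $e\le d+1$. Put $w'=\operatorname{lcm}(w,h)$ and $t=\deg w'-\deg h=e-\deg\gcd(w,h)$. There is nothing to prove if $t=0$, so assume $t>0$. The elements of $\mathcal P$ in one class modulo $w$ lie in one class modulo $w'$.

If $\deg w'\le d+1$, then $w'$ is not heavy. The number of these elements is therefore less than $q^{-27\deg w'}|\mathcal A|\le q^{-27t}|\mathcal P|$.

If $\deg w'>d+1$, there is at most one such element. No form of degree $d+1$ is heavy, so
$$1<q^{-27(d+1)}|\mathcal A|\le q^{-27(d+1-\deg h)}|\mathcal P|\le q^{-24(d+1)}|\mathcal P|\le q^{-24t}|\mathcal P|.$$
Thus $\mathcal P$ is spread with anchor $h$. □

### Proof of Lemma 3

We need a classical fact about Hankel forms, which goes back to Sylvester and Kronecker. We include a proof that works over any finite field.

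**Lemma 11.** *Let $\lambda$ be a nonzero linear functional on $R_{2d}$, and let $K=\{v\in R_d:\lambda(vv')=0\text{ for all }v'\in R_d\}$. Then $K=wR_{d-e}$ for a nonzero form $w$ of some degree $e$ with $1\le e\le d+1$. Call $e$ the rank of $\lambda$. At most $2q^{2e}$ functionals have rank $e$.*

*Proof.* If $K=0$, take any $w$ of degree $d+1$. There are only $q^{2d+1}$ functionals in total, so the count holds for this rank.

Otherwise let $w$ be the greatest common divisor of $K$, of degree $e\le d$. Write $K=wK'$, where $K'\subseteq R_{d-e}$ has no common factor. We claim that the products of elements of $K'$ and $R_d$ span $R_{2d-e}$.

The claim is clear for $e=d$. For $e<d$ we may check it over the algebraic closure. There the span of $K'$ contains two coprime forms $v_1,v_2$: choose $v_1\ne0$, and then $v_2$ vanishing at no root of $v_1$. The map $(f_1,f_2)\mapsto v_1f_1+v_2f_2$ on $R_d\times R_d$ has kernel $\{(v_2f,-v_1f):f\in R_e\}$. Its image has dimension $2(d+1)-(e+1)=\dim R_{2d-e}$, which proves the claim.

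It follows that $\lambda$ vanishes on $wR_{2d-e}$. Hence $K=wR_{d-e}$, and $e\ge1$ because $\lambda\ne0$. There are at most $2q^e$ choices of $w$ up to a scalar, and for each of them $q^e$ functionals vanish on $wR_{2d-e}$. □

Let $h_a,h_y,h_z$ be the three anchors. Call $g\in GL_2(\mathbb F_q)$ *separating* if $h_a\circ g$ is coprime to $h_yh_z$. A matrix that is not separating maps some root of $h_yh_z$ to some root of $h_a$, on the projective line over the algebraic closure.

Every orbit of $GL_2(\mathbb F_q)$ on this line has at least $q$ points, since it contains a finite point and all its translates by $\mathbb F_q$. A uniform $g$ thus maps one given point to another with probability at most $1/q$. There are at most $2((d+1)/9)^2\le d^2$ pairs of roots, so
$$\Pr_g[g\text{ is not separating}]\le d^2/q. \tag{2}$$

Fix a separating $g$ and a nontrivial additive character $\psi$ of $\mathbb F_q$. For each functional $\lambda$ on $R_{2d}$ define
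$$\alpha_\lambda(u)=\mathbb E_a\,\psi\big(\lambda\langle a\circ g,u\rangle\big),\qquad \beta_\lambda=\mathbb E_{y,z}\,\psi\big(\lambda\langle y,z\rangle\big).$$
By Fourier inversion and independence, for every $b$,
$$q^{2d+1}\Pr\big[\langle a\circ g,u\rangle+b=\langle y,z\rangle\big]\le1+\sum_{\lambda\ne0}|\alpha_\lambda(u)|\,|\beta_\lambda|. \tag{3}$$

Let $\lambda\neq0$, with $w$ and $e$ as in Lemma 11, and put $e_0=\deg\gcd(w,h_a\circ g)$. Let $a'$ be an independent copy of $a$. Expanding the square and averaging over a uniform $u\in T$ gives
$$\mathbb E_u|\alpha_\lambda(u)|^2=\Pr\big[a\equiv a'\ (\mathrm{mod}\ w\circ g^{-1})\big]\le q^{-24(e-e_0)}. \tag{4}$$

Next, $\lambda\langle y,z\rangle$ is a nondegenerate bilinear form on the $q^{30e}$ classes modulo $w$. The matrix of its character values has orthogonal rows, so its operator norm is $q^{15e}$ (Lindsey's lemma; see [21]). Since $g$ is separating, $\gcd(w,h_y)$ and $\gcd(w,h_z)$ have degree at most $e-e_0$. The distributions of $y$ and $z$ modulo $w$ therefore give each class probability at most $q^{-24e_0}$. Their squared $\ell_2$ norms obey the same bound, and so
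$$|\beta_\lambda|^2\le q^{30e-48e_0}. \tag{5}$$

If $e_0\le3e/4$, the right side of (4) is at most $q^{-6e}$. Otherwise the right side of (5) is at most $q^{-6e}$. Both $|\alpha_\lambda|$ and $|\beta_\lambda|$ are at most 1, so in either case $\mathbb E_u|\alpha_\lambda(u)||\beta_\lambda|\le q^{-3e}$. By Lemma 11,
$$\mathbb E_u\sum_{\lambda\ne0}|\alpha_\lambda(u)|\,|\beta_\lambda|\le\sum_{e\ge1}2q^{2e}q^{-3e}\le4/q.$$
By Markov's inequality the right side of (3) exceeds 2 for at most a fraction $4/q$ of the tuples $u$. With (2), the fraction of exceptional pairs is at most $(d^2+4)/q\le5d^2/q$. □

### Proof of Theorem 4

A constant number of parallel repetitions reduces the error to $1/100$. We show that an algorithm with this error cannot have $pS\le(d\log q)/48$. Suppose that it does.

*The input distributions.* Under $\mathcal D_0$, all $a_j,u_j,y_j,z_j\in T$ and $g_j\in GL_2(\mathbb F_q)$ are independent and uniform, and each $b_j$ is defined by (1). The distribution $\mathcal D_j$ is the same, except that $b_j$ is uniform and independent of everything else. The function is always 1 under $\mathcal D_0$, and is 1 with probability $q^{-(2d+1)}$ under $\mathcal D_j$. By averaging, we can fix the algorithm's coins so that
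$$\Pr_{\mathcal D_0}[\text{reject}]+\frac1d\sum_{j=1}^d\Pr_{\mathcal D_j}[\text{accept}]\le0.03.$$

*Choosing one identity.* Let $W=(W_1,\dots,W_d)$. Let $M$ list the states reached after $V_d$ and after $W_d$ in every pass. All mutual informations below are taken under $\mathcal D_0$. By the chain rule,
$$\sum_jI(M;V_j\mid W,V_{<j})\le H(M)\le2pS.$$
By Markov's inequality there is an index $j$ with
$$I(M;V_j\mid W,V_{<j})\le\frac{6pS}d\le\frac{\log q}8\qquad\text{and}\qquad\Pr_{\mathcal D_j}[\text{accept}]\le0.09. \tag{6}$$

Fix this $j$ and drop it from the names $a,g,u,b,y,z$. Put
$$\Theta=\big(V_{<j},(W_i)_{i\ne j}\big),\qquad\omega=(g,u,b,V_{>j}).$$
The law of $\Theta$ is the same under $\mathcal D_0$ and $\mathcal D_j$. Given $\Theta$, the variables $a,\omega,y,z$ are independent under $\mathcal D_j$. Their joint law under $\mathcal D_0$ has density
$$q^{2d+1}\cdot\mathbf 1\big[\langle a\circ g,u\rangle+b=\langle y,z\rangle\big] \tag{7}$$
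with respect to their joint law under $\mathcal D_j$.

*Product structure.* Cut the stream after $a$, after $V_d$, after $y$, and at its end. Given $\Theta$, the four segments are determined by $a$, $\omega$, $y$ and $z$ respectively. Let $\tau$ list the states at these four cuts in all passes. It takes at most $2^{4pS}$ values and determines the output. It is also a function of $(M,\Theta,a,y)$, because $M$ supplies the states from which the first and third segments are read.

A value of $\tau$ occurs exactly when each segment, in each pass, takes the prescribed incoming state to the prescribed outgoing state. Given $\Theta$, the inputs $(a,\omega,y,z)$ producing $\tau$ therefore form a product set $\mathcal A_\tau\times\mathcal B_\tau\times\mathcal Y_\tau\times\mathcal Z_\tau$.

For each $\Theta$ and $\tau$, fix partitions of $\mathcal A_\tau$, $\mathcal Y_\tau$ and $\mathcal Z_\tau$ as in Lemma 2. Let $E_1$ be the event that $a$, $y$ or $z$ lies in the remainder of its partition. Under $\mathcal D_0$, each of them is uniform given $\Theta$. A union bound over $\tau$ gives
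$$\Pr_{\mathcal D_0}[E_1]\le3\cdot2^{4pS}q^{-(d+1)/3}\le3q^{-1/2}<0.1.$$

*The pair $(g,u)$ is usually not exceptional.* Let $\Gamma$ consist of $\Theta$, $\tau$, and the names of the three parts containing $a,y,z$. It is a function of $(M,\Theta,a,y,z)$. Under $\mathcal D_0$, the pair $(g,u)$ is uniform and independent of $(\Theta,a,y,z)$. Since $(\Theta,y,z)$ is the same data as $(W,V_{<j})$, the chain rule and (6) give
$$I(\Gamma;g,u)\le I(M;g,u\mid\Theta,a,y,z)\le I(M;V_j\mid W,V_{<j})\le(\log q)/8.$$

Let $E_2$ be the event that all three parts are spread and $(g,u)$ is one of their exceptional pairs in Lemma 3. If $(g,u)$ were independent of $\Gamma$, this event would have probability at most $5d^2/q\le q^{-1/2}$. Apply data processing for relative entropy to the indicator of $E_2$. This yields
$$I(\Gamma;g,u)\ge\Pr_{\mathcal D_0}[E_2]\cdot\tfrac12\log q-1,$$
so $\Pr_{\mathcal D_0}[E_2]\le\frac14+\frac2{\log q}\le0.45$.

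*Comparing the distributions.* Fix $\Theta$, an accepting $\tau$, three spread parts of its partitions, and a value $\omega_0\in\mathcal B_\tau$ whose pair $(g,u)$ is not exceptional for these parts. Consider the event that $a,y,z$ lie in these parts and $\omega=\omega_0$. By (7) and Lemma 3, its probability given $\Theta$ is at most twice as large under $\mathcal D_0$ as under $\mathcal D_j$.

These events are disjoint, and their union is the event that the algorithm accepts and neither $E_1$ nor $E_2$ occurs. Summing over them and averaging over $\Theta$, we obtain
$$0.97\le\Pr_{\mathcal D_0}[\text{accept}]\le2\Pr_{\mathcal D_j}[\text{accept}]+0.1+0.45\le0.73,$$
a contradiction. □

### Proof of Lemma 5

Fix an input $x$ in the domain. Let $\Pi_j$ be the part of the view produced in block $j$, let $\sigma_j$ be the enclave's state at the end of this block, and put $Y_j=(\Pi_j,\sigma_j)$. The conditional law $P_j$ of $Y_j$ given $Y_{<j}$ depends on $x$ only through the bits read in block $j$.

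Let $\mu_x$ be the law of the view $\Pi=(\Pi_1,\dots,\Pi_k)$, and let $\nu_0$ be the fixed distribution in Definition 1. Let $\nu$ be the average of $\nu_0$ and the uniform distribution on the finite product set in which $\Pi$ lies. Define
$$Q_j(\pi,\sigma)=2^{-s}\,\nu(\Pi_j=\pi\mid\Pi_{<j}).$$
Everyone who knows $Y_{<j}$ knows $Q_j$.

In round $j$ the public coins assign a fresh independent $\mathrm{Exp}(1)$ variable $X_y$ to each possible value $y$ of $Y_j$. Player $j$ selects the $y$ that minimizes $X_y/P_j(y)$, and this choice has law $P_j$. The player writes its rank $K_j$ in the public ordering by $X_y/Q_j(y)$, using a prefix code of length at most $2\log K_j+1$. Everyone can then decode $Y_j$. The sequence $Y=(Y_1,\dots,Y_k)$ has exactly its law in the enclave algorithm, and it determines the output.

Put $\rho_j=P_j(Y_j)/Q_j(Y_j)$. Given $Y_{\le j}$, the minimum $\zeta=X_{Y_j}/P_j(Y_j)$ is an $\mathrm{Exp}(1)$ variable. Given also $\zeta$, every other $X_y$ equals $\zeta P_j(y)$ plus an $\mathrm{Exp}(1)$ variable. Such a $y$ precedes $Y_j$ only if $X_y\le\zeta\rho_jQ_j(y)$, which has probability at most $\zeta\rho_jQ_j(y)$. Later rounds depend on these coins only through $Y_j$. Summing over $y$ therefore gives
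$$\mathbb E[K_j\mid Y]\le1+\rho_j.$$

Let $G$ be the event $\mu_x(\Pi)\le2\nu_0(\Pi)$. By $\delta$-secrecy, $\mu_x(G^c)\le\nu_0(G^c)+\delta\le\mu_x(G^c)/2+\delta$, so $G$ fails with probability at most $2\delta$. On $G$,
$$\prod_j\rho_j=\frac{2^{ks}\Pr[Y\mid x]}{\nu(\Pi)}\le\frac{2^{ks}\mu_x(\Pi)}{\nu(\Pi)}\le2^{ks+2}.$$

Also $\mathbb E[1/\rho_j]\le1$, so $\mathbb E\log(1+1/\rho_j)\le1$ by Jensen's inequality. Write $\log(1+\rho_j)=\log\rho_j+\log(1+1/\rho_j)$. The total length $L$ of the board then satisfies
$$\mathbb E[L\,\mathbf 1_G]\le k+2\,\mathbb E\Big[\mathbf 1_G\sum_j\log(1+\rho_j)\Big]\le k+2(ks+2)+2k\le9ks.$$
Truncate the board at $9ks/\eta$ bits, and output an arbitrary value if it is incomplete. By Markov's inequality this adds at most $2\delta+\eta$ to the error. □

### Proof of Theorem 6

Choose $\ell=2\cdot3^i$ with $10s\le\ell\le30s$, and let $q=2^\ell$. The polynomial $X^\ell+X^{\ell/2}+1$ is irreducible over $\mathbb F_2$ for such $\ell$, so the field is explicit. Put $d=\lfloor\sqrt{n/(250\ell)}\rfloor\ge1$. Let $f$ be $\mathrm{ID}_{d,q}$, padded to length $n$ with ignored bits.

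Then $d\log q=\Theta(\sqrt{ns})$. Since $q\ge2^{10s}\ge n^{10}$, we have $4d/q\le2^{-s}$ and $q\ge\max(2^{10},25d^4)$. Part (i) follows from Lemma 1 and part (ii) from Theorem 4. □

### Proof of Theorem 7

Divide the $pn$ steps into $k=O(\sqrt{pn/s})$ blocks of length at most $\lceil\sqrt{pns}\,\rceil$. Apply Lemma 5 with $\eta=1/30$, which gives error at most $1/3$.

The streaming algorithm uses its free randomness as the public coins. It stores the board and the input bits of the current block. At the end of each block it appends that player's message and discards the input bits. The memory used is $O(\sqrt{pns}+ks)=O(\sqrt{pns})$. □

### Proof of Theorem 8

We use the standard random self-reduction for linear equations. The enclave draws a secret uniform $\theta'\in\mathbb F_2^d$. In each batch it includes every sample independently with probability $1/2$ and keeps only their sum $(\bar a,\bar b)$. At the end of the batch it sends $(\bar a,\bar b+\langle\bar a,\theta'\rangle)$ to the host. This takes $O(d)$ bits of memory.

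Fix a regular stream. Every batch spans $\mathbb F_2^d$, so the $2d$ vectors $\bar a$ are independent and uniform. The labels sent with them equal $\langle\bar a,\theta+\theta'\rangle$, where $\theta+\theta'$ is uniform and independent of these vectors. The view therefore has the same law for every regular stream.

The vectors $\bar a$ fail to span with probability at most $2^d\cdot2^{-2d}$. When they span, the host finds $\theta+\theta'$ by Gaussian elimination and returns it. The enclave subtracts $\theta'$. □

### Proof of Theorem 9

Let $v$ be in the domain of $f$, and put $k=m-1$. Run the algorithm on independent uniform $v_1,\dots,v_k$, followed by $v_m=v-\sum_{i\le k}v_i$. Let $\tau$ consist of the view up to the end of $v_k$ and the enclave's states after each of $v_1,\dots,v_k$. Its law does not depend on $v$. The sketch will be chosen by sampling $\tau$.

The probability of $\tau$ given $v_1,\dots,v_k$ is a product with one factor for each $v_i$. Given $\tau$, these vectors are therefore independent. Call their laws $\mu_i$, and put $D_i=N\log q-H(\mu_i)$. By perfect secrecy the view is independent of $v_1,\dots,v_k$, so
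$$\mathbb E\sum_iD_i=I(\tau;v_1,\dots,v_k)\le ks.$$
With probability at least $0.99$ we have $\sum_iD_i\le100ks$. In that case at least $k/2$ indices satisfy $D_i\le D$, where $D=200s$. Fix such a $\tau$. Set aside one of these indices, $i_0$, and let $J$ be the set of the others.

Write $\hat\mu(\lambda)=\sum_x\mu(x)\exp(2\pi\sqrt{-1}\,\langle\lambda,x\rangle/q)$, and define
$$\Lambda=\Big\{\lambda\in\mathbb F_q^N:\ \frac1{|J|}\sum_{i\in J}|\hat\mu_i(\lambda)|^2\ge\frac14\Big\}.$$
We bound its dimension by the entropic proof of Chang's inequality [22]. Let $\lambda_1,\dots,\lambda_r\in\Lambda$ be linearly independent. Subadditivity of entropy gives $\sum_l\big(\log q-H(\langle\lambda_l,v_i\rangle)\big)\le D_i$ when $v_i$ has law $\mu_i$. Pinsker's inequality then gives $\sum_l|\hat\mu_i(\lambda_l)|^2\le2D_i$. Averaging over $J$ shows that $r\le8D$. Moreover, for $\lambda\notin\Lambda$ the AM–GM inequality gives $\prod_{i\in J}|\hat\mu_i(\lambda)|^2\le4^{-|J|}$.

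Let $\phi=q^N\mu_{i_0}$. Under $\mu_{i_0}$, the mean of $\max(0,\log\phi)$ is at most $D+1$. Deleting the points with $\phi>2^{100(D+1)}$ thus removes mass at most $0.01$. By Parseval's identity, the remaining measure $\mu'$ has $\sum_\lambda|\hat\mu'(\lambda)|^2\le2^{100(D+1)}$.

Let $\kappa$ be the convolution of $\mu'$ with all $\mu_i$, $i\ne i_0$. Let $\bar\kappa$ be its average over translations by the annihilator $\Lambda^\perp$. By Cauchy–Schwarz and Parseval,
$$\|\kappa-\bar\kappa\|_1^2\le\sum_{\lambda\notin\operatorname{span}\Lambda}|\hat\kappa(\lambda)|^2\le2^{100(D+1)}4^{-|J|}\le10^{-4},$$
provided $C$ is large enough. Hence $\bar\kappa$ is within $\ell_1$ distance $0.02$ of the law of $v_1+\dots+v_k$ given $\tau$.

Let $A_\tau(x)$ be the probability that the algorithm accepts when it continues from $\tau$ with last vector $x$. The acceptance probability given $\tau$ is then within $0.02$ of
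$$\sum_x\bar\kappa(x)A_\tau(v-x).$$
This number lies in $[0,1]$ and depends on $v$ only through its inner products with a basis of $\operatorname{span}\Lambda$. The sketch stores these at most $8D$ inner products and accepts with this probability. Its error is at most $0.1+0.01+0.02<1/3$. □

### Proof of Theorem 10

In $t$-player set disjointness, the players hold subsets of $[N]$. These are promised either to be pairwise disjoint, or to share exactly one element and be pairwise disjoint otherwise. Every public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(N/t)$ bits, whatever the number of rounds [23, 24].

Let case $i$ have genotype 1 on the set of player $i$ and genotype 0 elsewhere. Let all controls have genotype 0. The two cases of disjointness are then instances of situations (a) and (b).

Divide each pass into $t$ blocks, each containing one case. Player $i$ knows all the bits of the $i$-th block of every pass. Lemma 5, with $k=pt$ and $\eta=1/30$, gives a protocol with error at most $1/3$ that writes $O(pts)$ bits. Hence $pts=\Omega(N/t)$. □
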